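# Multiscale-FTL: Optimal Adaptive Neyman Allocation with Θ(log³ T) Changes of the Treatment Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment can approach the variance of the infeasible Neyman design even when the potential outcomes form an arbitrary fixed sequence. Existing designs with this guarantee recompute the treatment probability after each of the $T$ units. We determine how many changes are actually needed. Under the moment conditions of Dai, Gradu and Harshaw (2023), we present Multiscale-FTL, a design which has $O(\sqrt T)$ expected Neyman regret and changes the treatment probability only $O(\log^3T)$ times. Both orders are optimal. More generally, the minimax regret with $S$ changes is of order $\sqrt T+T\exp(-\Theta(S^{1/3}))$. We also determine the dependence of the minimax regret on the moment bounds $c$ and $C$. It is of order $C^2\min\{(C/c)^{3/2}\sqrt T,\,T^{4/5}\}$, and it is attained with $O(\log^3T)$ changes and without knowledge of $c$. Chebyshev-type confidence intervals remain asymptotically valid.

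## 1 Introduction

Adapting the treatment probability to earlier outcomes can make a randomized experiment more precise. Each change of that probability, however, may require an amended protocol or a reconfigured platform. Experimenters therefore prefer designs made of a few stages, within each of which the probability is fixed.

When units are drawn i.i.d., a pilot stage predicts the rest of the experiment, and very few stages suffice. In the design-based framework the outcomes are fixed and may drift arbitrarily. In this framework, Dai, Gradu and Harshaw (2023) proved that their design Clip-OGD has expected Neyman regret
$$O\big(\sqrt T\,e^{\sqrt{5\log T}}\big),$$
with a constant exponential in the ratio $C/c$ of their moment bounds. Clip-OGD may change the probability in every round. The same authors showed that two-stage designs can have linear regret, and they proposed batched allocation as a direction for future work.

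The exponent $1/2$ cannot be lowered under their assumptions. We strengthen their theorem in two other respects, keeping the estimator and the benchmark the same. Our contributions are the following.

1. **Multiscale-FTL.** We give a design with $O(\sqrt T)$ expected Neyman regret which makes $O(\log^3T)$ changes on every run. It needs no knowledge of $c$ or $C$. For bounded outcomes, a different choice of one parameter gives $O(\log T)$ regret, again with $O(\log^3T)$ changes.

2. **The trade-off.** With $S$ changes, the minimax regret is of order $\sqrt T+T\exp(-\Theta(S^{1/3}))$. Thus $\Omega(\log^3T)$ changes are necessary even for regret $T^{0.99}$.

3. **Sharp dependence on the moments.** For $0\le c\le C/2$, the minimax regret is $C^2\min\{(C/c)^{3/2}\sqrt T,T^{4/5}\}$ up to absolute constants. Multiscale-FTL attains it knowing only $C$.

### 1.1 Related Work

Two papers are closest to ours. Chen, Ge, Qian and Harshaw (2025) study regression-adjusted estimators. In our normalization, their design Sigmoid-FTRL has $O(\sqrt T)$ regret with polynomial dependence on the moment bounds, and they prove an $\Omega(\sqrt T)$ lower bound. Noarov, Fogliato, Bertran and Roth (2025) obtain nearly logarithmic regret without knowing $T$, when the outcomes are bounded and every unit's pair of outcomes has a known minimum magnitude. Both designs update the probability in every round. Multi-stage designs are studied by Hahn, Hirano and Karlan (2011) and by Li, Simchi-Levi and Zhao (2024), whose guarantees rely on i.i.d. units.

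In online convex optimization, Sherman and Koren (2021) and Agarwal et al. (2023) obtain regret $\widetilde O(T/S^2)$ with $S$ expected switches, for fixed sequences of smooth, Lipschitz, strongly convex losses that are fully observed. Sherman and Koren also prove a matching lower bound for a restricted class of algorithms. That trade-off would require about $T^{1/4}$ changes for regret $\sqrt T$. Moreover, Neyman losses are only partially observed, and they are not uniformly smooth, Lipschitz or strongly convex.

We use several earlier ideas. Following the leader with pseudo-observations was applied to variance objectives by Borsos, Krause and Levy (2018), and a sigmoidal change of variable is used by Chen et al. (2025). Keeping the terms of a telescoping sum at random and reweighting them is the debiasing device of McLeish (2011) and Rhee and Glynn (2015). Our comparison of dyadic scales is in the spirit of Peligrad and Utev (2005). The lower bound uses martingale approximation in the style of Maxwell and Woodroofe (2000). A different multiscale process was used for switching lower bounds by Dekel, Ding, Koren and Peres (2014).

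## 2 Preliminaries

### 2.1 Potential Outcomes Framework

The horizon $T\ge2$ is known. Unit $t$ has fixed, unknown potential outcomes $y_t(1),y_t(0)$. In round $t$ the design chooses $P_t\in(0,1)$ using past observations and its own random numbers. It draws $Z_t\sim\mathrm{Bernoulli}(P_t)$ and observes $Y_t=y_t(Z_t)$. The average treatment effect and the adaptive Horvitz–Thompson estimator are
$$\tau=\frac1T\sum_{t=1}^T\big(y_t(1)-y_t(0)\big),\qquad \hat\tau=\frac1T\sum_{t=1}^TY_t\Big(\frac{Z_t}{P_t}-\frac{1-Z_t}{1-P_t}\Big).$$
Write $a_t=y_t(1)^2$ and $b_t=y_t(0)^2$, with averages $\bar a$ and $\bar b$, and let $f_t(p)=a_t/p+b_t/(1-p)$. The errors of the summands of $\hat\tau$ are martingale differences. Hence $\hat\tau$ is unbiased and
$$T^2\operatorname{Var}(\hat\tau)=\sum_{t=1}^T\mathbb E f_t(P_t)-\sum_{t=1}^T\big(y_t(1)-y_t(0)\big)^2.$$

### 2.2 Assumptions

**Assumption 1.** The outcomes satisfy $\bar a,\bar b\ge c^2$, $\ \frac1T\sum_ta_t^2\le C^4$ and $\frac1T\sum_tb_t^2\le C^4$.

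We take $0<c\le C$, except in Theorem 4.3, which also allows $c=0$. Assumption 1 implies $\bar a,\bar b\le C^2$, and it places no condition on the order of the units.

These are the moment conditions of Dai et al. (2023). They also keep the uncentered correlation $\rho$ of the two outcome sequences away from $-1$. Our upper bounds do not need this condition. Our lower bounds use nonnegative outcomes, which satisfy it.

## 3 Neyman Design: The Benchmark

The Neyman design uses the constant probability that minimizes $\sum_tf_t(p)$. Its variance is $V_{\rm N}=2(1+\rho)\sqrt{\bar a\bar b}/T$.

We work with log-odds. If $p=1/(1+e^x)$, then
$$f_t(p)=a_t+b_t+\ell_t(x),\qquad \ell_t(x)=a_te^x+b_te^{-x}.$$
The Neyman design has $x^*=\frac12\log(\bar b/\bar a)$, so Assumption 1 gives $|x^*|\le\log(C/c)$.

## 4 Adaptive Neyman Allocation: A Multiscale Approach

### 4.1 Neyman Regret and Switches: Two Performance Measures

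**Definition 1.** The *Neyman regret* and the *number of switches* of a design are
$$\mathcal R_T=\sum_{t=1}^Tf_t(P_t)-\inf_{p\in(0,1)}\sum_{t=1}^Tf_t(p),\qquad \mathcal S_T=\sum_{t=1}^{T-1}\mathbf 1[P_{t+1}\ne P_t].$$

The first measure is that of Dai et al. (2023). It satisfies $\mathbb E\mathcal R_T=T^2(\operatorname{Var}(\hat\tau)-V_{\rm N})$.

**Definition 2.** The *minimax regret with $S$ switches* is $\mathcal R^*(T,S)=\inf\sup\mathbb E\mathcal R_T$. The supremum is over sequences satisfying Assumption 1. The infimum is over designs with $\mathbb E\mathcal S_T\le S$ on every such sequence.

### 4.2 Multiscale-FTL: Following the Leader with Sparse Corrections

The design maintains padded estimates $A_t,B_t$ of the past sums of squared outcomes. They define a *leader* $x_t$, which is the best log-odds for these estimates, and a nondecreasing *clock* $s_t$. The level-$k$ copy $x_t^k$ of the leader is refreshed whenever the clock enters a new cell of width $h_k$. The design plays the coarsest copy plus occasional amplified corrections from the finer ones.

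---

**Algorithm 1: Multiscale-FTL**

**Input:** an integer $K\ge1$ and an exponent $\beta\in[1/4,1]$.

Set $\lambda=T2^{-K}$, $h=1/(72K)$ and $h_k=2^{-k}h$. Initialize $A_1=B_1=\lambda$ and $\omega_1=\omega_1'=1$. Independently draw $U_k$ uniformly from $\{0,\dots,2^k-1\}$ for $k=1,\dots,K$.

For $t=1,\dots,T$:

1. Set $x_t=\frac12\log(B_t/A_t)$, $\ p_t=1/(1+e^{x_t})$ and $s_t=\frac12\log(A_tB_t/\lambda^2)$. If $s_t\ge2K$, stop updating and use probability $1/2$ in this and all remaining rounds.

2. For $k=0,\dots,K$, set $j_t^k=\lfloor s_t/h_k\rfloor$. Set $x_t^k=x_u$, where $u$ is the first round with $j_u^k=j_t^k$.

3. Set $P_t=1/(1+e^{X_t})$, where
$$X_t=x_t^0+\sum_{k=1}^K\Big(1+\frac kK\Big)\,2^k\,\mathbf 1\big[j_t^k\equiv U_k \bmod 2^k\big]\,\big(x_t^k-x_t^{k-1}\big).$$

4. Draw a fresh $W_t\sim\mathrm{Uniform}[0,1]$, assign $Z_t=\mathbf 1[W_t\le P_t]$, and observe $Y_t$.

5. Form the estimates
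$$\hat a_t=\mathbf 1\Big[W_t\le\frac{p_t}2\Big]\min\Big\{\frac{2Y_t^2}{p_t},A_t\Big\},\qquad \hat b_t=\mathbf 1\Big[W_t>\frac{1+p_t}2\Big]\min\Big\{\frac{2Y_t^2}{1-p_t},B_t\Big\}.$$

6. Update the record ratios and the padded sums:
$$\omega_{t+1}=\max\Big\{\omega_t,\frac{B_t+\hat b_t}{A_t}\Big\},\qquad A_{t+1}=A_t+\hat a_t+\lambda\big(\omega_{t+1}^\beta-\omega_t^\beta\big),$$
$$\omega'_{t+1}=\max\Big\{\omega'_t,\frac{A_t+\hat a_t}{B_t}\Big\},\qquad B_{t+1}=B_t+\hat b_t+\lambda\big((\omega'_{t+1})^\beta-(\omega'_t)^\beta\big).$$

---

Step 5 uses only a subsample of the observations, chosen so that the leader is independent of $U=(U_1,\dots,U_K)$. The estimator $\hat\tau$ still uses every observation, without truncation. The padding in Step 6 takes the place of clipping.

The main idea lies in Step 3. Playing the stale copy $x^k$ incurs an excess loss $Q_k\ge0$. Averaged over $U$, our action is $2x_t^K-\frac1K\sum_{k<K}x_t^k$. The coarse copies have *negative* weights, so each of them earns a credit $Q_k/K$. Applying the level-$k$ correction only once per coarse cell adds variance, which costs about $hQ_k$. With $h\asymp1/K$, the credit pays for the variance. The clock then visits $O(K^2)$ coarse cells, with $O(K)$ switches in each.

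**Theorem 4.1.** *Multiscale-FTL always satisfies $\mathcal S_T\le432K^3$. Under Assumption 1, the choice $\beta=1$ gives*
$$\mathbb E\mathcal R_T\le\big[8(C/c)^3+4(1+C^2)^2\big]\,T2^{-K}+164\,C^4\,2^K.$$
*In particular, $K=\lceil\frac12\log_2T\rceil$ gives $\mathbb E\mathcal R_T=O(\sqrt T)$ and $\mathcal S_T=O(\log^3T)$.*

*If in addition $|y_t(1)|,|y_t(0)|\le C$ for all $t$, then the largest $K$ with $K2^K\le T$ gives $\mathbb E\mathcal R_T=O(\log T)$ and $\mathcal S_T=O(\log^3T)$.*

The next theorem shows that no design can do with a smaller order of switches.

**Theorem 4.2.** *Let $0<c<C$. There are $\gamma,\gamma'>0$, depending only on $c$ and $C$, such that for all $T\ge2$ and $S\ge0$,*
$$\gamma\big(\sqrt T+T\,2^{-123\,S^{1/3}}\big)\le\mathcal R^*(T,S)\le\gamma'\big(\sqrt T+T\,2^{-S^{1/3}/8}\big).$$
*Hence, for each fixed $\epsilon\in(0,1/2]$, order $\log^3T$ switches are necessary and sufficient for regret $O(T^{1-\epsilon})$.*

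The sequences that force the second term of the lower bound have all outcomes in $[c,C]$. The order $\log^3T$ is therefore also optimal in the bounded case of Theorem 4.1.

If the experimenter knows the upper moment bound, lighter padding gives the optimal dependence on both constants.

**Theorem 4.3.** *Let $T\ge58^2$ and $0\le c\le C/2$, reading $C/0$ as $\infty$. Run Multiscale-FTL on the outcomes divided by $C$, with $\beta=1/4$ and the largest $K$ such that $2^K\le\sqrt T/29$. Then $\mathcal S_T=O(\log^3T)$, and under Assumption 1,*
$$\mathbb E\mathcal R_T\le1103\,C^2\min\big\{(C/c)^{3/2}\sqrt T,\ T^{4/5}\big\}.$$
*Every design has worst-case expected regret at least a positive absolute constant times this bound, even if it knows $c$ and $C$ and switches freely.*

## 5 Inference in Large Samples

The conservative variance estimator of Dai et al. (2023) can be used unchanged:
$$T\cdot\widehat{\rm VB}=4\sqrt{\Big(\frac1T\sum_t\frac{Y_t^2Z_t}{P_t}\Big)\Big(\frac1T\sum_t\frac{Y_t^2(1-Z_t)}{1-P_t}\Big)}.$$

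**Corollary 5.1.** *Suppose Assumption 1 holds for every $T$ with the same $c,C>0$. Use $\beta=1$ and $K=\lceil\frac12\log_2T\rceil$. Then for every $\alpha\in(0,1]$,*
$$\liminf_{T\to\infty}\Pr\Big(|\hat\tau-\tau|\le\sqrt{\widehat{\rm VB}/\alpha}\Big)\ge1-\alpha.$$

## 6 Considering Alternative Designs

Multiscale-FTL rarely changes the probability, but it monitors outcomes throughout in order to time those changes. A batched design reads the data only occasionally.

Say that a design has *$L$ looks* if it reads the accumulated outcomes at the ends of at most $L$ rounds. Its probabilities, and the time of its next look, may depend on its own randomness and on the outcomes already read. It may switch freely between looks.

**Proposition 6.1.** *Let $0<c<C$ and $1\le L\le T$. Every design with $L$ looks has $\mathbb E\mathcal R_T\ge\gamma T/\sqrt L$ on some sequence satisfying Assumption 1, where $\gamma>0$ depends only on $c$ and $C$.*

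Regret $O(\sqrt T)$ thus requires $\Omega(T)$ looks, although it requires only $\Theta(\log^3T)$ switches.

## 7 Conclusion

In the design-based framework, the optimal order of Neyman regret is attainable with $\Theta(\log^3T)$ changes of the treatment probability, and not with fewer. The results concern orders of growth. We have not optimized the numerical constants: the bound $432K^3$ is informative only for large experiments, and the constant $\gamma$ in Theorem 4.2 is extremely small. Finding the sharp constant in the exponent of that theorem, and extending it to regression-adjusted estimators, are natural next steps.

# Appendix

## A Analysis of Neyman Regret for Multiscale-FTL

Let $n$ be the last round in which Steps 2–6 are executed, and put $X_t=0$ for $t>n$. The event $\{t\le n\}$ is determined before $W_t$ is drawn.

A *level-$k$ block* is a maximal interval of rounds $[u,v)\subseteq\{1,\dots,n\}$ on which $j_t^k$ is constant. Since $j_t^{k-1}=\lfloor j_t^k/2\rfloor$, each level-$(k-1)$ block consists of one or two level-$k$ blocks. Write $D_t^k=x_t^k-x_t^{k-1}$. This is constant on each level-$k$ block.

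### A.1 Pathwise Properties

The first lemma collects the facts that hold on every run.

**Lemma A.1.**

1. *For $t\le n+1$, we have $A_t\ge\lambda\omega_t^\beta$ and $B_t/A_t\le\omega_t$. Symmetrically, $B_t\ge\lambda(\omega'_t)^\beta$ and $A_t/B_t\le\omega'_t$.*
2. *For $t\le n$, both $A_{t+1}/A_t$ and $B_{t+1}/B_t$ lie in $[1,\,1+\hat a_t/A_t+\hat b_t/B_t]\subseteq[1,2]$. The sum $A_t+B_t$ increases by at most $2(\hat a_t+\hat b_t)$.*
3. *We have $|x_t-x_u|\le|s_t-s_u|$ for $t,u\le n+1$. For $t\le n$, we have $|D_t^k|\le2^{1-k}h$ and $|X_t-x_t|\le5/72$.*
4. *The round $n$ and all of $A_t,B_t,\omega_t,\omega'_t,\hat a_t,\hat b_t$ are functions of $W=(W_t)$ alone.*
5. *$\mathcal S_T\le432K^3$.*

*Proof.* We prove (1) and (2) together by induction. The bounds $A_t\ge\lambda\omega_t^\beta$ and $B_t\ge\lambda(\omega_t')^\beta$ follow by summing the updates. At most one of $\hat a_t,\hat b_t$ is nonzero, so by symmetry suppose $\hat a_t=0$. Then $\omega'_{t+1}=\omega'_t$ and $B_{t+1}=B_t+\hat b_t$. Since $\omega_t\ge B_t/A_t$, we have $\omega_{t+1}/\omega_t\le B_{t+1}/B_t$ and $\omega_{t+1}-\omega_t\le\hat b_t/A_t$. Using $A_t\ge\lambda\omega_t^\beta\ge\lambda$ and $\beta\le1$,
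$$\frac{A_{t+1}}{A_t}\le\Big(\frac{\omega_{t+1}}{\omega_t}\Big)^\beta\le\frac{B_{t+1}}{B_t},\qquad A_{t+1}-A_t\le\lambda(\omega_{t+1}-\omega_t)\le\hat b_t.$$
This proves (2). It also gives $A_{t+1}/B_{t+1}\le A_t/B_t\le\omega'_{t+1}$. Finally, $B_{t+1}/A_{t+1}\le B_{t+1}/A_t\le\omega_{t+1}$, which completes the induction.

The first claim of (3) holds because $A_t$ and $B_t$ are nondecreasing. The rounds defining $x_t^k$ and $x_t^{k-1}$ lie in one level-$(k-1)$ block, so $|D_t^k|\le h_{k-1}$. Likewise $|x_t-x_t^0|\le h$. Therefore $|X_t-x_t|\le h+4Kh\le5/72$.

By (3), $P_t\ge p_t/2$ and $1-P_t\ge(1-p_t)/2$. So $W_t\le p_t/2$ forces $Y_t^2=a_t$, and $W_t>(1+p_t)/2$ forces $Y_t^2=b_t$. Steps 1, 5 and 6 therefore do not depend on $U$, which proves (4).

There are at most $2K/h=144K^2$ level-0 blocks. Within one of them, $x_t^0$ is constant. The $k$th correction vanishes outside at most one level-$k$ block, on which it is constant. Hence there are at most $2K$ switches inside a level-0 block, and one more on leaving it. This gives $\mathcal S_T\le144K^2(2K+1)\le432K^3$. ∎

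### A.2 The Multiscale Inequality

Define
$$g_t(x)=(A_{t+1}-A_t)e^x+(B_{t+1}-B_t)e^{-x},\qquad \Phi_t=2\sqrt{A_tB_t}=2\lambda e^{s_t}.$$
Let $\delta_t=s_{t+1}-s_t\in[0,\log2]$ and $\mathcal E=\sum_{t\le n}\Phi_t\delta_t^2$. By Lemma A.1(4), these quantities are fixed once we condition on $W$. We write $\mathbb E_U$ for the remaining expectation.

**Lemma A.2.** $\displaystyle\ \mathbb E_U\sum_{t\le n}g_t(X_t)\le(1+2^{-K})\Phi_{n+1}-\Phi_1+10\,\mathcal E.$

*Proof.* **Step 1: the loss of a stale copy.** For every $x$, we have $A_ve^x+B_ve^{-x}=\Phi_v\cosh(x-x_v)$. So on a level-$k$ block $[u,v)$, the losses $g_t(x_t^k)$ sum to $\Phi_v\cosh(x_v-x_u)-\Phi_u$. Summing over blocks,
$$\sum_{t\le n}g_t(x_t^k)=\Phi_{n+1}-\Phi_1+Q_k,\qquad Q_k=\sum_{\text{level-}k\text{ blocks }[u,v)}\Phi_v\big(\cosh(x_v-x_u)-1\big)\ge0.\tag{1}$$

**Step 2: one round.** Let $m_t=g_t(x_t^0)$ and $\Gamma_t=\sum_{k=1}^K2^k(D_t^k)^2$. By Cauchy–Schwarz, $(\sum_k|D_t^k|)^2\le\Gamma_t$. In particular, $(x_t^k-x_t^0)^2\le\Gamma_t$ for every $k$.

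The indicators in $X_t$ are independent, with means $2^{-k}$. Summation by parts gives
$$\mathbb E_UX_t=2x_t^K-\frac1K\sum_{k=0}^{K-1}x_t^k.$$
The variance and the squared mean of $X_t-x_t^0$ are each at most $4\Gamma_t$.

For $|z|\le1$ we have $0\le e^z-1-z\le z^2$, and hence
$$0\le g_t(x_t^0+z)-g_t(x_t^0)-g_t'(x_t^0)z\le m_tz^2.$$
Apply the upper bound at $X_t$ and at each $x_t^k$ with $k<K$, and the lower bound at $x_t^K$. This yields
$$\mathbb E_Ug_t(X_t)\le2g_t(x_t^K)-\frac1K\sum_{k=0}^{K-1}g_t(x_t^k)+9m_t\Gamma_t.$$
Summing over $t$ and using (1),
$$\mathbb E_U\sum_{t\le n}g_t(X_t)\le\Phi_{n+1}-\Phi_1+2Q_K-\frac1K\sum_{k=0}^{K-1}Q_k+9\sum_{t\le n}m_t\Gamma_t.\tag{2}$$

**Step 3: paying for the variance.** Since $z\log2\le\log(1+z)$ on $[0,1]$,
$$m_t\le e^hg_t(x_t)=e^h\,\frac{\Phi_t}2\Big(\frac{A_{t+1}-A_t}{A_t}+\frac{B_{t+1}-B_t}{B_t}\Big)\le\frac{e^h}{\log2}\,\Phi_t\delta_t.$$
On a level-$k$ block $[u,v)$ we have $\Phi_t\le e^h\Phi_u$ and $s_{v-1}-s_u\le h_k$. As $e^{2h}/\log2<2$,
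$$\sum_{t=u}^{v-1}m_t\le2\Phi_u(h_k+\delta_{v-1}).$$
Let $k\ge1$, and let $D$ be the value of $D_t^k$ on this block. Using $2^k|D|\le2h$,
$$2^kD^2\sum_{t=u}^{v-1}m_t\le2h\Phi_u\big(D^2+2|D|\delta_{v-1}\big)\le4h\Phi_uD^2+2h\Phi_{v-1}\delta_{v-1}^2.$$
Now $D=0$ unless $[u,v)$ is the second of two level-$k$ blocks that make up a level-$(k-1)$ block. In that case let $[u',u)$ be the first, so that $D=x_u-x_{u'}$. Then $\Phi_uD^2\le2\Phi_u(\cosh D-1)$, which is twice the contribution of $[u',u)$ to $Q_k$. Each first block is used once. Therefore
$$\sum_{t\le n}m_t2^k(D_t^k)^2\le8hQ_k+2h\mathcal E.$$
With $h=1/(72K)$, this gives $9\sum_tm_t\Gamma_t\le\frac1K\sum_{k=1}^KQ_k+\mathcal E/4$. The terms $Q_1,\dots,Q_{K-1}$ now cancel in (2), and we obtain
$$\mathbb E_U\sum_{t\le n}g_t(X_t)\le\Phi_{n+1}-\Phi_1+3Q_K+\mathcal E/4.\tag{3}$$

**Step 4: the finest level.** For a level-$K$ block $[u,v)$, let $d=s_{v-1}-s_u\le h_K$. Then $|x_v-x_u|\le d+\delta_{v-1}\le1$ and $\Phi_v\le2\Phi_{v-1}$. Since $\cosh z-1\le0.6z^2$ for $|z|\le1$, the block contributes at most $2.4\,\Phi_{v-1}(d^2+\delta_{v-1}^2)$ to $Q_K$. Also,
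$$\Phi_{v-1}d\le e^h\Phi_ud\le e^h(\Phi_{v-1}-\Phi_u).$$
Summing over blocks gives $Q_K\le3h_K\Phi_{n+1}+3\mathcal E$. Substituting into (3) and using $9h_K\le2^{-K}$ completes the proof. ∎

### A.3 A Regret Bound for General Parameters

We now pass from the padded, estimated losses $g_t$ to the true losses $\ell_t$. For $\kappa\ge1$, write $\omega=\omega_{n+1}$ and define
$$H=\sum_{t\le n}\frac{\omega_ta_t^2}{A_t},\qquad \Psi=\lambda\kappa\,\omega^\beta-\frac\lambda5\,\omega^{\beta+1/2}+82H.$$
Define $H'$ and $\Psi'$ in the same way from $\omega'_t,b_t,B_t$.

**Proposition A.3.** *If $\bar a,\bar b\le C^2$ and $|x|\le\log\kappa$, then*
$$\mathbb E\sum_{t=1}^T\big(\ell_t(X_t)-\ell_t(x)\big)\le\mathbb E[\Psi+\Psi']+4(1+C^2)^2\lambda.$$

*Proof.* **Estimation.** Let $\mathbb E_t$ condition on $U,W_1,\dots,W_{t-1}$. On $\{t\le n\}$, we have $\mathbb E_t\hat a_t=\min\{a_t,p_tA_t/2\}$. The inequality $(a-z)_+\le a^2/(4z)$ then gives the first of the following bounds, and the second is immediate:
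$$0\le a_t-\mathbb E_t\hat a_t\le\frac{a_t^2}{2p_tA_t},\qquad \mathbb E_t\hat a_t^2\le\frac{2a_t^2}{p_t}.$$
By Lemma A.1, $e^{X_t}\le2e^{x_t}$ and $e^{x_t}/p_t=e^{x_t}+e^{2x_t}\le2\omega_t$. Symmetric bounds hold for the control arm. With $\hat\ell_t(x)=\hat a_te^x+\hat b_te^{-x}$, it follows that
$$\mathbb E\sum_{t\le n}\big(\ell_t(X_t)-\ell_t(x)\big)\le\mathbb E\sum_{t\le n}\big(\hat\ell_t(X_t)-\hat\ell_t(x)\big)+2\,\mathbb E[H+H'].\tag{4}$$
Lemma A.1(2) and $\hat a_t\hat b_t=0$ give $\delta_t^2\le\hat a_t^2/A_t^2+\hat b_t^2/B_t^2$. Since $\Phi_t=2A_te^{x_t}=2B_te^{-x_t}$, the same bounds give
$$\mathbb E\mathcal E\le8\,\mathbb E[H+H'].\tag{5}$$

**Padding.** The sum $\sum_{t\le n}(\hat\ell_t(X_t)-\hat\ell_t(x))$ equals $\sum_{t\le n}(g_t(X_t)-g_t(x))$ plus
$$\lambda\sum_{t\le n}\big(\omega_{t+1}^\beta-\omega_t^\beta\big)\big(e^x-e^{X_t}\big)\tag{6}$$
and the symmetric term for the control arm. If $\omega_{t+1}>\omega_t$, then $\omega_{t+1}\le2e^{2x_t}$, so Lemma A.1(3) gives $e^{X_t}\ge0.6\sqrt{\omega_{t+1}}$. Moreover,
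$$\sum_{t\le n}\big(\omega_{t+1}^\beta-\omega_t^\beta\big)\sqrt{\omega_{t+1}}\ge\int_1^\omega\beta z^{\beta-1/2}\,dz\ge\frac{\omega^{\beta+1/2}-1}3.$$
Hence (6) is at most $\lambda\kappa(\omega^\beta-1)-\frac\lambda5(\omega^{\beta+1/2}-1)$.

For the comparator,
$$\sum_{t\le n}g_t(x)=(A_{n+1}-\lambda)e^x+(B_{n+1}-\lambda)e^{-x}\ge\Phi_{n+1}-2\lambda\kappa.$$
Combining these bounds with (4), (5), Lemma A.2 and $\Phi_1=2\lambda$,
$$\mathbb E\sum_{t\le n}\big(\ell_t(X_t)-\ell_t(x)\big)\le\mathbb E[\Psi+\Psi']+2^{-K}\,\mathbb E\Phi_{n+1}.\tag{7}$$

**Early stopping.** By Lemma A.1(2) and $2\lambda\le T$,
$$\mathbb E\Phi_{n+1}\le\mathbb E[A_{n+1}+B_{n+1}]\le2\lambda+2T(\bar a+\bar b)\le(1+4C^2)T.\tag{8}$$
So the last term of (7) is at most $(1+4C^2)\lambda$.

If $n<T$, then $\Phi_{n+1}\ge2\lambda e^{2K}\ge T2^{K+1}$. By Markov's inequality, this has probability at most $(1+4C^2)2^{-K-1}$. The rounds after $n$ add regret at most $\sum_t\ell_t(0)\le2C^2T$, so their expected contribution is at most $C^2(1+4C^2)\lambda$. The claim follows from $(1+C^2)(1+4C^2)\le4(1+C^2)^2$. ∎

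Under Assumption 1, Lemma A.1(1) also gives
$$H\le\omega^{1-\beta}C^4T/\lambda,\tag{9}$$
and the symmetric bound for $H'$.

### A.4 Proof of Theorem 4.1

The switch bound is Lemma A.1(5). Take $\beta=1$, $x=x^*$ and $\kappa=C/c$. We have
$$\max_{z\ge0}\big(\kappa z^2-z^3/5\big)=\tfrac{100}{27}\kappa^3\le4\kappa^3.\tag{10}$$
By (9) and (10), each of $\Psi,\Psi'$ is at most $4\kappa^3\lambda+82C^42^K$. Proposition A.3 gives the stated bound.

Now suppose that $a_t,b_t\le C^2$, and let $K$ be the largest integer with $K2^K\le T$. Then $K\le\lambda<2(K+1)$. Since $1/p_t\le2\omega_t$, we have $p_tA_t\ge\lambda/2\ge1/2$. Hence
$$\mathbb E_t\hat a_t\ge\min\{a_t,1/4\}\ge a_t/(1+4C^2).$$
Also, $s_{n+1}\le2K+\log2$, so
$$\sum_{t\le n}\frac{\hat a_t}{A_t}\le\frac{\log(A_{n+1}/\lambda)}{\log2}\le\frac{2s_{n+1}}{\log2}\le8K\le8\lambda.$$
Together these give
$$\mathbb EH\le C^2(1+4C^2)\,\mathbb E\sum_{t\le n}\frac{\omega_t\hat a_t}{A_t}\le8C^2(1+4C^2)\,\lambda\,\mathbb E\omega.$$
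Applying (10) with $\kappa+656C^2(1+4C^2)$ in place of $\kappa$ shows that $\mathbb E\Psi\le O(\lambda)$. The same holds for $\Psi'$. As $\lambda=O(\log T)$, Proposition A.3 completes the proof. ∎

### A.5 Upper Bounds in Theorems 4.2 and 4.3

For Theorem 4.2 with $S\ge432$, apply Theorem 4.1 with
$$K=\min\big\{\lfloor(S/432)^{1/3}\rfloor,\ \lceil\tfrac12\log_2T\rceil\big\},$$
and note that $432^{1/3}<8$. For $S<432$, the constant probability $1/2$ has regret at most $2C^2T$, which suffices.

For Theorem 4.3, rescale so that $C=1$. Then $29\sqrt T\le\lambda<58\sqrt T$, so (9) gives $82H\le\lambda\omega^{3/4}/10$. With $z=\omega^{1/4}$,
$$\Psi\le\lambda\big(\kappa z-z^3/10\big)\le\tfrac32\lambda\kappa^{3/2}.$$
By Proposition A.3, the expected regret against any $|x|\le\log\kappa$ is at most
$$(3\kappa^{3/2}+16)\lambda\le1102\,\kappa^{3/2}\sqrt T.$$
When $c>0$, the choice $\kappa=C/c$ gives the first bound.

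For the second bound take $\kappa=T^{1/5}$. Restricting the comparator to $|x|\le\log\kappa$ costs at most $T/\kappa$. Indeed, if $\bar a\kappa^2<\bar b$, then $x=\log\kappa$ has excess loss
$$T\big(\bar a\kappa+\bar b/\kappa-2\sqrt{\bar a\bar b}\big)\le T\bar b/\kappa\le T/\kappa.$$
The case $\bar b\kappa^2<\bar a$ is symmetric, and otherwise the restriction costs nothing. The total is at most $1103\,T^{4/5}$. ∎

## B Analysis of the Lower Bounds

Here we use the odds $R_t=(1-P_t)/P_t$ and the losses $\phi_t(r)=a_tr+b_t/r$. All outcomes are nonnegative, so it is enough to specify $a_t$ and $b_t$. We draw the outcome sequence at random, independently of the design. A lower bound on the average regret then holds for at least one fixed sequence. The *design's randomness* includes the uniform variables that generate its assignments.

For $0<c<C$, put $\sigma^2=cC$ and $\eta=\min\{1/2,\,1-\sqrt{c/C}\}$. Then
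$$\sigma^2(1-\eta)^2\ge c^2,\qquad \sigma^2(1+\eta)\le C^2.\tag{11}$$

### B.1 A Bounded Process with Large Partial Sums

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. For $k=1,\dots,K$, define $u_0^k=0$ and
$$u_{i+1}^k=(1-4^{-k})u_i^k+2^{-k-1}\big(1-(u_i^k)^2\big)\xi_{i+1}.$$
All levels are driven by the same signs. Let $w_i=\sum_{k=1}^K2^{-k}u_i^k$.

**Lemma B.1.** *We always have $|u_i^k|\le1$ and $|w_i|\le1$. If $n\ge64\cdot4^K$, then $M=\sum_{i=0}^{n-1}w_i$ satisfies $\mathbb EM^2\ge K^2n/16$.*

*Proof.* Boundedness follows by induction from $|u|+\frac12(1-u^2)\le1$. Next,
$$\mathbb E(u_{i+1}^k)^2\le(1-4^{-k})\,\mathbb E(u_i^k)^2+4^{-k}/4,$$
so $\mathbb E(u_i^k)^2\le1/4$ for all $i$. Summing the recursion gives
$$\sum_{i<n}2^{-k}u_i^k=\frac12\sum_{i<n}\big(1-(u_i^k)^2\big)\xi_{i+1}-2^ku_n^k.$$
Let $\Xi=\xi_1+\dots+\xi_n$. By orthogonality of martingale differences and Cauchy–Schwarz,
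$$\mathbb E[M\Xi]\ge\sum_{k=1}^K\Big(\frac{3n}8-2^{k-1}\sqrt n\Big)\ge\frac{3Kn}8-\frac n8\ge\frac{Kn}4.$$
Since $\mathbb E\Xi^2=n$, another application of Cauchy–Schwarz finishes the proof. ∎

### B.2 Lower Bound in Theorem 4.2

The next construction forces regret of order $K^2$ in each of $K$ epochs, in units where one switch can recover only $O(1)$.

**Proposition B.2.** *Let $K=\lceil\max\{256,\,41S^{1/3}\}\rceil$ and $T\ge2^{3K+6}$. Suppose a design has $\mathbb E\mathcal S_T\le S$ on every sequence with outcomes in $[c,C]$. Then on one such sequence,*
$$\mathbb E\mathcal R_T\ge\sigma^2\eta^2\,T\,2^{-3K-8}.$$

*Proof.* We construct $b_t=1$ and $a_t\in[1-\eta,1+\eta]$. Multiplying the outcomes by $\sigma$ then places them in $[c,C]$, by (11), and multiplies the regret by $\sigma^2$.

**Construction.** For $j=1,\dots,K$, let $n_j=2^{2K+5+j}$ and $N_j=n_1+\dots+n_j<2n_j$. Put
$$\varepsilon=\eta/K,\qquad m=\lfloor T/N_K\rfloor\ge T2^{-3K-7}.$$
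Epoch $j$ consists of $n_j$ steps of $m$ units each, and it uses an independent copy of the process in Lemma B.1. Every unit in step $i\in\{0,\dots,n_j-1\}$ of epoch $j$ has
$$a_t=\theta_j+\varepsilon w_i.$$
Here $\theta_1=1$, and $\theta_{j+1}$ is the average of $a_t$ over epochs $1,\dots,j$. If $M_j$ is the sum of the $w_i$ in epoch $j$, then
$$\theta_{j+1}=\theta_j+\varepsilon M_j/N_j.$$
Thus $|\theta_{j+1}-\theta_j|\le\varepsilon$, and all $\theta_j$ and $a_t$ lie in $[1-\eta,1+\eta]\subseteq[1/2,3/2]$.

The remaining $T-mN_K$ units have $a_t=\theta_{K+1}$. Their losses are minimized by the overall Neyman design, so they contribute nonnegative regret and we ignore them. We split the rest of the regret using a reference strategy, which plays $r_j=\theta_j^{-1/2}$ throughout epoch $j$.

**The regret of the reference.** Let $F_j=2mN_j\sqrt{\theta_{j+1}}$ be the smallest loss of any fixed odds over epochs $1,\dots,j$, and let $F_0=0$. The loss of $r_j$ over the epochs before $j$ is $F_{j-1}$. Therefore
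$$F_{j-1}+\sum_{t\in\text{epoch }j}\phi_t(r_j)-F_j=mN_j\,\frac{(\sqrt{\theta_{j+1}}-\sqrt{\theta_j})^2}{\sqrt{\theta_j}}\ge\frac{m\varepsilon^2M_j^2}{8N_j}.$$
By Lemma B.1, the right side has expectation at least $m\varepsilon^2K^2/256$. Summing over $j$, the reference has expected regret at least
$$m\varepsilon^2K^3/256.\tag{12}$$

**The gain from switching.** Consider a unit $t$ in step $i$ of epoch $j$, and let $d_t=R_t-r_j$. Then
$$\phi_t(R_t)-\phi_t(r_j)=\frac{\theta_jd_t^2}{R_t}+\varepsilon d_t\sum_{k=1}^K2^{-k}u_i^k.$$
Let $\mathcal K_t=\{k\in\{1,\dots,K\}:2^k|d_t|<2\varepsilon R_t/\theta_j\}$. Each $k\notin\mathcal K_t$ has $\varepsilon2^{-k}\le\theta_j|d_t|/(2R_t)$. By a geometric sum, those levels together contribute at most $\theta_jd_t^2/R_t$ in absolute value. Hence
$$\phi_t(R_t)-\phi_t(r_j)\ge\varepsilon d_t\sum_{k\in\mathcal K_t}2^{-k}u_i^k.\tag{13}$$
If $\mathcal K_t$ is nonempty, then $|d_t|<\varepsilon R_t/\theta_j\le R_t/2$. This implies $R_t<2r_j$ and so $R_t/\theta_j<6$. Another geometric sum gives, in all cases,
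$$|d_t|\sum_{k\in\mathcal K_t}2^k\le24\varepsilon.\tag{14}$$

Suppose that $l\in\{0,\dots,m-1\}$ units precede $t$ within its step. Define
$$G_t^k=(2^km-2^{-k}l)\,u_i^k.$$
We work within one epoch, and at its last unit we read $G_{t+1}^k$ as $2^kmu_{n_j}^k$. All these variables are at most $2^km$ in absolute value.

Let $\mathcal G_t$ be generated by the design's randomness, the signs of earlier epochs, and $\xi_1,\dots,\xi_i$ of the current epoch. Both $d_t$ and $\mathcal K_t$ are $\mathcal G_t$-measurable. Moreover,
$$\mathbb E[G_t^k-G_{t+1}^k\mid\mathcal G_t]=2^{-k}u_i^k.$$
This is immediate for $l<m-1$. For $l=m-1$, it follows from $\mathbb E[u_{i+1}^k\mid\mathcal G_t]=(1-4^{-k})u_i^k$. So the right side of (13) has the same expectation as
$$\varepsilon d_t\sum_{k\in\mathcal K_t}\big(G_t^k-G_{t+1}^k\big).$$

Cut the rounds at every switch and at every epoch boundary. This gives at most $\mathcal S_T+K$ intervals. On each interval, $d_t$ and $\mathcal K_t$ are constant, so the last expression telescopes. By (14), its sum over the interval is at least $-48m\varepsilon^2$ on every sample path. The design therefore gains at most $48m\varepsilon^2(S+K)$ over the reference in expectation.

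**Conclusion.** Both $S$ and $K$ are at most $K^3/2^{16}$. Together with (12), this gives
$$\mathbb E\mathcal R_T\ge m\varepsilon^2\Big(\frac{K^3}{256}-48(S+K)\Big)\ge\frac{m\varepsilon^2K^3}{512}\ge\frac{m\eta^2}2\ge\eta^2\,T\,2^{-3K-8}.\qquad∎$$

To deduce the lower bound in Theorem 4.2, note that $3K\le771+123S^{1/3}$. If $T\ge2^{3K+6}$, Proposition B.2 bounds $\mathcal R^*(T,S)$ below by a constant times $T2^{-123S^{1/3}}$. Otherwise $T2^{-123S^{1/3}}$ is at most an absolute constant. In both cases, Proposition 6.1 with $L=T$ applies to every design and gives a lower bound of order $\sqrt T$. Combining the two bounds proves the theorem. ∎

### B.3 Lower Bound in Theorem 4.3

Rescale so that $C=1$. Put
$$\epsilon=\max\{c,T^{-1/5}\}\le\tfrac12,\qquad \Lambda=\tfrac12\sqrt{\epsilon T},\qquad J=\lceil1/\epsilon\rceil,\qquad N=\Big\lfloor\frac\Lambda{24\epsilon^3}\Big\rfloor.$$
Then $1\le N\le T/48$.

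For $\theta\in\{2,3\}$, let $\zeta_1,\dots,\zeta_N$ be independent Bernoulli variables with mean $\theta\epsilon^2/\Lambda$. Set $b_t=1$ for all $t$. Set $a_t=\Lambda\zeta_t$ if $t\le N$ and $\sum_{u<t}\zeta_u<J$, and set $a_t=\theta\epsilon^2$ otherwise. Every realization satisfies Assumption 1, because $\bar a\ge\epsilon^2$ and
$$\sum_ta_t^2\le J\Lambda^2+9\epsilon^4T\le\tfrac38T+\tfrac9{16}T\le T.$$

Given the design's randomness and the earlier $\zeta_u$, each $a_t$ has mean $\theta\epsilon^2$. Comparing with the fixed odds $1/(\epsilon\sqrt\theta)$ gives
$$\mathbb E_\theta\mathcal R_T\ge\mathbb E_\theta\sum_t\psi_\theta(R_t),\qquad \psi_\theta(r)=\theta\epsilon^2r+\frac1r-2\epsilon\sqrt\theta\ge0.$$
We have $5\epsilon^2r+2/r\ge2\sqrt{10}\,\epsilon$ and $\sqrt2+\sqrt3\le0.995\sqrt{10}$. So, with $p=1/(1+r)$,
$$\psi_2(r)+\psi_3(r)\ge\frac{5\epsilon^2r+2/r}{200}\ge\frac{\epsilon+p}{200}.$$

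Run the design with the same randomness on the sequence $a_t=0$, $b_t=1$, and call its probabilities and assignments $P_t^0$ and $Z_t^0$. Let $\nu$ be the first round at which $\sum_{t\le\nu}Z_t^0\ge\epsilon N$, or $N$ if that does not happen by round $N$. Fewer than $\epsilon N$ units are treated before round $\nu$ in this run.

Condition on the design's randomness. The probability that one of those treated units has $\zeta_t=1$ is at most $3\epsilon^3N/\Lambda\le1/8$. By Markov's inequality, $\Pr(\sum_t\zeta_t\ge J)\le1/8$ as well. Outside these two events, $P_t=P_t^0$ for all $t\le\nu$. Hence
$$\mathbb E_2\mathcal R_T+\mathbb E_3\mathcal R_T\ge\frac3{800}\,\mathbb E\sum_{t\le\nu}(\epsilon+P_t^0)=\frac3{800}\,\mathbb E\sum_{t\le\nu}(\epsilon+Z_t^0)\ge\frac{3\,\epsilon N}{800}.$$
The equality holds because $\{t\le\nu\}$ is determined before $Z_t^0$ is drawn. Finally,
$$\epsilon N\ge\tfrac1{96}\,\epsilon^{-3/2}\sqrt T=\tfrac1{96}\min\{c^{-3/2}\sqrt T,\ T^{4/5}\}.\qquad∎$$

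## C Analysis for Inference in Large Samples (Corollary 5.1)

For $t\le n$, Lemma A.1 gives $1/P_t\le1+2e^{x_t}\le1+2\sqrt{B_{n+1}/\lambda}$. For $t>n$, we have $1/P_t=2$. By (8) and Jensen's inequality, $\mathbb E[1/P_t]=O(2^{K/2})=O(T^{1/4})$, uniformly in $t$.

The average $\frac1T\sum_tY_t^2Z_t/P_t$ has mean $\bar a$, and its errors are martingale differences. Its variance is therefore at most $T^{-2}\sum_ta_t^2\,\mathbb E[1/P_t]=O(T^{-3/4})$. The control arm is symmetric. Since $\bar a,\bar b\ge c^2$, we get $\widehat{\rm VB}/{\rm VB}\to1$ in probability, where ${\rm VB}=4\sqrt{\bar a\bar b}/T\ge V_{\rm N}$.

Theorem 4.1 gives $\operatorname{Var}(\hat\tau)\le(1+o(1)){\rm VB}$. For each $\epsilon\in(0,1)$, Chebyshev's inequality yields
$$\Pr\big((\hat\tau-\tau)^2>\widehat{\rm VB}/\alpha\big)\le\Pr\big(\widehat{\rm VB}<(1-\epsilon){\rm VB}\big)+\frac{\alpha(1+o(1))}{1-\epsilon}.$$
Let $T\to\infty$ and then $\epsilon\to0$. ∎

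## D Analysis of Alternative Designs (Proposition 6.1)

Use $\sigma$ and $\eta$ from (11). We first choose an interval $I$ of rounds.

- If $L\le\eta T/2$, consider the first $2L$ consecutive intervals of length $\lfloor\eta T/(2L)\rfloor$, and run the design on all-zero outcomes. One of these intervals contains no look with probability at least $1/2$. Call it $I$.
- If $L>\eta T/2$, let $I=\{1\}$.

In both cases $|I|\ge\eta T/(4L)$, and at most $\eta T$ rounds precede $I$.

For $\theta\in\{1-\eta,1\}$, set $(a_t,b_t)=\sigma^2\mu_t\,(\theta,1)$. Here $\mu_t=0$ before $I$, $\ \mu_t=\sqrt{1+\eta T/|I|}$ on $I$, and $\mu_t=1$ after $I$. The second moments are at least $\sigma^2(1-\eta)^2$, and the fourth moments are at most $\sigma^4(1+\eta)$. By (11), Assumption 1 holds.

For each $\theta$, the odds $\theta^{-1/2}$ minimize every $\phi_t$, so every round contributes nonnegative regret. Couple the runs through the design's randomness. With probability at least $1/2$, the probabilities used on $I$ agree with those of the all-zero run under both values of $\theta$. On that event, the two regrets in a round $t\in I$ sum to at least $\sigma^2\mu_t\Delta$, where
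$$\Delta=\min_{r>0}\Big((2-\eta)r+\frac2r\Big)-2-2\sqrt{1-\eta}=2\sqrt{4-2\eta}-2-2\sqrt{1-\eta}>0.$$
One of the two sequences therefore has
$$\mathbb E\mathcal R_T\ge\frac{\sigma^2\Delta}4\sqrt{\eta T|I|}\ge\frac{\sigma^2\Delta\,\eta}8\cdot\frac T{\sqrt L}.\qquad∎$$
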